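\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^d}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\title{A Short Proof of the Limit Theorems for\\ Adaptive Stereographic MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bell, {\L}atuszy\'nski and Roberts established almost sure and $\mathcal L^2$ convergence rates, and a central limit theorem, for adaptive versions of the Stereographic Random Walk (SRW), the Stereographic Slice Sampler (SSS) and the Stereographic Bouncy Particle Sampler (SBPS). We give a short proof of their theorem, including the uniform ergodicity on which it rests. All three conclusions follow from one Taylor expansion of a moment generating function, which is the same in discrete and continuous time. No splitting, regeneration or martingale limit theorem is needed. The proof also removes an arithmetic condition on the adaptation times, as those authors conjectured was possible, and weakens the tail condition for the SBPS.
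\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) algorithms built from local moves are slow to explore a heavy-tailed density $\pi$ on $\R^d$. The stereographic algorithms of \cite{YLR} address this by carrying $\pi$ to the unit sphere, where the tails occupy a small neighbourhood of the North Pole. Their performance depends on how the projection is centred and scaled, so \cite{BLR} proposes to learn these parameters during the run, using the Adapting Increasingly Rarely (AIR) scheme of \cite{CLR}. The main result there, \cite[Theorem 3.5]{BLR}, is that the resulting estimators converge almost surely and in $\mathcal L^2$ at a polynomial rate, and satisfy a central limit theorem (CLT).

Two methods have been used for results of this kind. The first is regeneration \cite{CLR,BLR,WARY}. In \cite{BLR}, the process is lifted to a chain of path segments, which is split and cut into $1$-dependent excursions. Moment bounds for random sums of excursions and a martingale CLT then give two of the conclusions, and the almost sure rate is taken from \cite{HLRR}.

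The second method is the martingale decomposition of \cite{AM}, applied to AIR algorithms in \cite{HLRR,LV,HR}. It is shorter, and \cite{HR} uses it to bound the mean squared error of the AIR SRW and SSS. These papers work in discrete time and take the ergodicity of the samplers as an input. The CLT also requires convergence of conditional variances, which \cite[Lemma 18]{LV} obtains for kernels that are Lipschitz in the parameter. With either method, one still needs uniform ergodicity of the SBPS, which \cite{YLR} derives from small sets and the continuous-time drift theorem of \cite{DMT}.

In this paper, we prove the whole theorem directly:
\begin{itemize}
\item we estimate the moment generating function over one epoch and multiply over epochs, which gives a single formula containing all three conclusions;
\item we prove the minorisation conditions for all three samplers by walking them to the South Pole;
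\item we find that the adaptation lags need no common divisor, and that one of the two gradient terms in the tail condition for the SBPS can be dropped.
\end{itemize}
Apart from textbook facts, we quote only that each non-adaptive sampler is a Markov process which preserves its target.

Several of the ideas are borrowed. The function $\psi$ in Lemma \ref{lem-epoch} is a second-order approximation to the eigenfunction in Nagaev's spectral method \cite{Nag}, or a perturbed test function in the sense of \cite{PSV}. Poisson's equation is used for exponential bounds in \cite{GO}, and the observation that each adaptation costs a bounded error underlies \cite{CLR,HLRR}. Our bounds for the SRW and SSS are close to those of \cite{YLR,HHKR}. Paths with two refreshments are the usual source of small sets for bouncy particle samplers \cite{BVD,DBD}. Finally, for a centred projection our Lyapunov function is, up to an additive constant, the function $2+v_{d+1}$ of \cite{YLR}, to whom the drift calculation in that case is due.

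Section \ref{sec-stereo} recalls the samplers, and Section \ref{sec-adaptive} states the result as Theorem \ref{thm-main}. We prove it in Section \ref{sec-proof}, with the minorisation conditions verified in Appendix \ref{sec-appendix}.

\section{Stereographic MCMC}\label{sec-stereo}

\subsection{The Stereographic Projection}

Let $d\ge1$, and let $N=(0,\dots,0,1)$ be the North Pole of $\Sph\subset\R^{d+1}$. Given $\mu\in\R^d$ and a positive definite matrix $\Sigma$, the stereographic projection identifies $x\in\R^d$ with $z\in\Sph\setminus\{N\}$ through
\begin{equation}\label{eq-projection}
z=N+wU,\qquad U=\big(\Sigma^{-1/2}(x-\mu),\,-1\big),\qquad w=\frac{2}{\|U\|^2}=1-N\cdot z .
\end{equation}
It carries $\pi$ to the distribution on $\Sph$ with unnormalised density
\begin{equation}\label{eq-target}
\pi_\gamma(z)=\pi(x)\,w^{-d}.
\end{equation}
Here $\gamma$ collects all the parameters of the sampler: $\mu$, $\Sigma$, and the step size $h$ or refreshment rate $\lambda$ if there is one.

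We write $\rho$ for geodesic distance on $\Sph$, and $p(\cdot\mid z)$ for the uniform distribution on the unit vectors orthogonal to $z$. In polar coordinates about any $z$, the uniform distribution of a point $z'\in\Sph$ is
\begin{equation}\label{eq-polar}
c_d\,\sin^{d-1}\!\alpha\;\dif\alpha\;p(\dif v\mid z),\qquad z'=z\cos\alpha+v\sin\alpha,\quad \alpha=\rho(z,z')\in(0,\pi).
\end{equation}

\subsection{Markov Processes on the Sphere}\label{sec-samplers}

The state $y$ of the SRW or SSS is a position $z\ne N$. The state of the SBPS is an orthonormal pair $y=(z,v)$, a position and a velocity. In each case, $m$ denotes the uniform distribution on states, under which $z$ is uniform and $v\sim p(\cdot\mid z)$.

\emph{The SRW} draws $\zeta\sim\mathcal N(0,h^2I_d)$ in the tangent space at $z$, proposes $z'=(z+\zeta)/\|z+\zeta\|$, and accepts with probability $\min(1,\pi_\gamma(z')/\pi_\gamma(z))$.

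\emph{The SSS} draws a level uniformly from $(0,\pi_\gamma(z))$, a direction $v\sim p(\cdot\mid z)$, and an angle $\alpha$ uniformly from $(0,2\pi)$. It moves to $z'=z\cos\alpha+v\sin\alpha$ if $\pi_\gamma(z')$ exceeds the level. Otherwise it draws further candidates from a shrinking arc, as in \cite{HHKR}. Only the first candidate enters our estimates.

\emph{The SBPS} follows the geodesic flow
\[
\phi_t(z,v)=(z\cos t+v\sin t,\ v\cos t-z\sin t),
\]
interrupted by jumps of the velocity. At rate $\lambda$, the velocity is refreshed from $p(\cdot\mid z)$. At rate $(-v\cdot g)_+$, it bounces to $v^*=v-2(v\cdot g)g/\|g\|^2$, where $g=g(z)$ is the gradient of $\log\pi_\gamma$ on the sphere.

We write $Y_t$ for the state at time $t$, $X_t$ for its position mapped back to $\R^d$, and $P^t_\gamma$ for the transition kernels. Each sampler preserves the distribution $\Pi_\gamma(\dif y)\propto\pi_\gamma(z)\,m(\dif y)$, under which $X\sim\pi$. See \cite[Propositions 2.1 and 2.2]{YLR} for the SRW and SBPS, and \cite[Proposition 15]{HHKR} for the SSS.

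The rules for the SBPS do not say how the velocity continues if the particle hits $N$ exactly. As in \cite{YLR,BLR}, we take the SBPS to be a $\Pi_\gamma$-invariant Markov process defined for all time. Nothing below depends on what its velocity does at $N$. The particle moves at unit speed, so it spends zero time there, and we may give $f(X_t)$ the value $\pi(f)$ at such times. The jump rates are bounded away from the pole, so Dynkin's formula \cite{Dav},
\begin{equation}\label{eq-dynkin}
P_\gamma^tF-F=\int_0^tP_\gamma^s\,\mathcal AF\,\dif s,
\end{equation}
holds for every $C^1$ function $F$ which vanishes for $z$ near $N$. The generator is
\[
\mathcal AF(y)=\frac{\dif}{\dif t}F(\phi_ty)\Big|_{t=0}
+\lambda\int\big[F(z,v')-F(y)\big]\,p(\dif v'\mid z)
+(-v\cdot g)_+\big[F(z,v^*)-F(y)\big].
\]

\section{Adaptive Stereographic Algorithms}\label{sec-adaptive}

\subsection{The Algorithms}

Fix lags $t_1,t_2,\dots$, and put $T_0=0$ and $T_k=t_1+\dots+t_k$. At time $T_k$, the AIR algorithm chooses a parameter $\gamma_k$ by any measurable, possibly randomised, rule based on the past. It maps its current point of $\R^d$ to the sphere with the new projection. For the SBPS, the new velocity may also be chosen by any rule. Conditionally on the history up to and including these choices, the process runs as the sampler with parameter $\gamma_k$ throughout the \emph{epoch} $[T_k,T_{k+1})$.

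\subsection{Asymptotic Results}

For a bounded measurable $f:\R^d\to\R$, the estimator of $\pi(f)$ is
\[
\widehat f_t=\frac1t\sum_{s=0}^{t-1}f(X_s)\qquad\text{or}\qquad \widehat f_t=\frac1t\int_0^tf(X_s)\,\dif s,
\]
in discrete and continuous time respectively. For the skeleton of the SBPS with mesh $\Delta>0$, we use the sum with $X_{s\Delta}$ in place of $X_s$. Let $\sigma^2(\gamma)=\lim_{t\to\infty}t\operatorname{Var}(\widehat f_t)$ be the asymptotic variance when the parameter is held at $\gamma$. The proof will show that this limit exists.

\begin{assumption}\label{ass-compact}
There are $0<r<R<\infty$ such that every $\gamma_k$ lies in the compact set $\Gamma$ on which $\|\mu\|\le R$, the eigenvalues of $\Sigma$ lie in $[r^2,R^2]$, and $h$ or $\lambda$ lies in $[r,R]$.
\end{assumption}

\begin{assumption}\label{ass-lags}
There are $\beta,c>0$ such that $t_k\ge ck^\beta$ for all $k\ge1$.
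\end{assumption}

In \cite{BLR}, the lags must also be $O(k^\beta)$ and, eventually, multiples of a minorisation time. We need neither condition. The last two assumptions concern the tails of the target.

\begin{assumption}[SRW and SSS]\label{ass-bounded}
The density $\pi$ is positive and continuous, and
\[
\limsup_{\|x\|\to\infty}\ \pi(x)(1+\|x\|^2)^d<\infty .
\]
\end{assumption}

\begin{assumption}[SBPS]\label{ass-gradient}
The density $\pi$ is positive and continuously differentiable, and
\[
\limsup_{\|x\|\to\infty}\ x\cdot\nabla\log\pi(x)+2d<\tfrac12 .
\]
\end{assumption}

The corresponding condition in \cite{BLR} has the additional nonnegative term $R\|\nabla\log\pi(x)\|$ inside the limit, so it implies Assumption \ref{ass-gradient}. The following statement therefore contains \cite[Theorem 3.5]{BLR}.

\begin{theorem}[Asymptotics of $\widehat f_t$]\label{thm-main}
Suppose that Assumptions \ref{ass-compact} and \ref{ass-lags} hold. Consider the AIR SRW or SSS under Assumption \ref{ass-bounded}, or the AIR SBPS or any of its skeletons under Assumption \ref{ass-gradient}. For every bounded measurable $f$, every initial state and parameter, and every adaptation rule, the following hold as $t\to\infty$.
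\begin{itemize}
\item[(a)] If $0\le\epsilon<\min\big(\frac12,\frac\beta{1+\beta}\big)$, then
\[
t^\epsilon\big(\widehat f_t-\pi(f)\big)\to0\qquad\text{a.s.\ and in $\mathcal L^p$ for every $1\le p<\infty$.}
\]
\item[(b)] If $\beta>1$ and $\sigma^2(\gamma_k)$ converges in probability to a constant $\sigma_\infty^2$, then
\[
\sqrt t\,\big(\widehat f_t-\pi(f)\big)\to\mathcal N(0,\sigma^2_\infty)\qquad\text{in distribution.}
\]
In particular, this holds with $\sigma^2_\infty=\sigma^2(\gamma_\infty)$ if $\gamma_k$ converges in probability to a constant $\gamma_\infty$ at which $\sigma^2$ is continuous.
\end{itemize}
\end{theorem}

\section{Exponential Moments for Uniformly Ergodic Markov Processes}\label{sec-proof}

We normalise $f$ so that $\pi(f)=0$ and $|f|\le1$, and write $S_t=t\widehat f_t$. The positive constants $c,C$ may change from line to line. They, and the constants implied by $O(\cdot)$, never depend on the state, on $\gamma\in\Gamma$, on $t$, or on the variable $\theta$ below.

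\subsection{A Single Epoch}

Let $\E^\gamma_y$ denote expectation for the sampler with fixed parameter $\gamma$, started at $y$. Suppose that there are an integer $n\ge1$, a number $\delta>0$ and a probability measure $\nu$ such that
\begin{equation}\label{eq-minorisation}
P_\gamma^n(y,\cdot)\ge\delta\,\nu(\cdot)\qquad\text{for all states $y$ and all $\gamma\in\Gamma$.}
\end{equation}

\begin{lemma}[Exponential Moments over an Epoch]\label{lem-epoch}
Under \eqref{eq-minorisation}, the asymptotic variance $\sigma^2(\gamma)$ exists and is bounded on $\Gamma$. There is $\theta_0>0$ such that, for all real $|\theta|\le\theta_0$ and all $t$, $y$ and $\gamma$,
\begin{equation}\label{eq-epoch}
\E^\gamma_y\,e^{\theta S_t}=\exp\Big\{\tfrac12\theta^2\sigma^2(\gamma)\,t+O\big(|\theta|+t|\theta|^3\big)\Big\}.
\end{equation}
\end{lemma}

The idea is to build a positive function which is an eigenfunction, up to an error of order $\theta^3$, of the one-step kernel weighted by $e^{\theta S_1}$.

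\begin{proof}
Drop $\gamma$ from the notation and put $P=P^1$. For bounded $F$, write $\osc F=\sup F-\inf F$. By \eqref{eq-minorisation}, $\osc(P^nF)\le(1-\delta)\osc F$. Invariance of $\Pi$ then gives
\[
|P^jF-\Pi F|\le\osc(P^jF)\le(1-\delta)^{\lfloor j/n\rfloor}\osc F .
\]
Hence $\mathcal RF=\sum_{j\ge0}(P^jF-\Pi F)$ is bounded by $(n/\delta)\osc F$, and satisfies $F+P\mathcal RF=\mathcal RF+\Pi F$. Define
\[
q_1(y)=\E_yS_1,\qquad \psi_1=\mathcal Rq_1,\qquad
q_2(y)=\E_y\big[\tfrac12S_1^2+S_1\psi_1(Y_1)\big],\qquad \psi_2=\mathcal Rq_2 .
\]
These functions are bounded uniformly in $\gamma$, and $\Pi q_1=\pi(f)=0$. For now, define $\sigma^2=2\,\Pi q_2$.

Let $\psi=1+\theta\psi_1+\theta^2\psi_2$. For $\theta_0$ small enough, $\psi$ is positive and $\psi=e^{O(|\theta|)}$. Expanding $e^{\theta S_1}$ gives
\begin{align*}
\E_y\big[e^{\theta S_1}\psi(Y_1)\big]
&=1+\theta\,(q_1+P\psi_1)(y)+\theta^2\,(q_2+P\psi_2)(y)+O(|\theta|^3)\\
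&=\psi(y)+\tfrac12\theta^2\sigma^2+O(|\theta|^3)\\
&=\psi(y)\exp\big\{\tfrac12\theta^2\sigma^2+O(|\theta|^3)\big\}.
\end{align*}
All factors are positive, so the Markov property lets us iterate these upper and lower bounds:
\[
\E_y\big[e^{\theta S_j}\psi(Y_j)\big]=\psi(y)\exp\big\{\tfrac12\theta^2\sigma^2j+O(j|\theta|^3)\big\},\qquad j=0,1,2,\dots
\]
Removing the two factors $\psi$, and passing from $j=\lfloor t\rfloor$ to $t$, each cost a factor $e^{O(|\theta|)}$. This proves \eqref{eq-epoch}.

To identify $\sigma^2$, take $\theta=u/\sqrt t$, so that $\E_ye^{uS_t/\sqrt t}\to e^{u^2\sigma^2/2}$ for every real $u$. The limit must be convex in $u$, so $\sigma^2\ge0$. If moment generating functions converge on $\R$ to the finite moment generating function of some law, then the laws converge weakly \cite{Cur}, and all moments converge by uniform integrability. Thus $\operatorname{Var}(S_t)/t\to\sigma^2$.
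\end{proof}

\subsection{Simultaneous Uniform Ergodicity}

The next lemma is proved in Appendix \ref{sec-appendix}. It is the only place where the tail conditions are used.

\begin{lemma}[Minorisation Conditions]\label{lem-minorisation}
Under Assumption \ref{ass-bounded}, the SRW and SSS satisfy \eqref{eq-minorisation}. Under Assumption \ref{ass-gradient}, so do the SBPS and each of its skeletons.
\end{lemma}

\subsection{Proving the Asymptotic Results}

\begin{proof}[Proof of Theorem \ref{thm-main}]
Let $k(t)$ be the number of epochs meeting $[0,t)$. By Assumption \ref{ass-lags}, $T_k\ge ck^{1+\beta}$, so $k(t)\le Ct^{1/(1+\beta)}$ for $t\ge1$. Let $\ell_k(t)$ be the length of $[T_k,T_{k+1})\cap[0,t)$, and put
\[
A_t=\sum_k\ell_k(t)\,\sigma^2(\gamma_k),\qquad\text{so that}\qquad 0\le A_t\le Ct .
\]
The variable $\exp\{\theta S_t-\frac12\theta^2A_t\}$ is a product of $k(t)$ positive factors, one for each epoch. By Lemmas \ref{lem-epoch} and \ref{lem-minorisation}, the factor for epoch $k$ has conditional expectation $\exp\{O(|\theta|+\ell_k(t)|\theta|^3)\}$ given the history at the start of that epoch. Integrating out the factors from last to first gives
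\begin{equation}\label{eq-key}
\E\exp\Big\{\theta S_t-\tfrac12\theta^2A_t\Big\}=\exp\Big\{O\big(k(t)|\theta|+t|\theta|^3\big)\Big\},\qquad|\theta|\le\theta_0 .
\end{equation}
For a skeleton, the same argument applies with $T_k$ replaced by $\lceil T_k/\Delta\rceil$. We condition at the first grid point of each epoch, and ignore epochs containing no grid point.

\emph{Part (a).} Put $a_t=\sqrt t+k(t)$ and take $\theta=\pm1/a_t$ in \eqref{eq-key}. Then $\theta^2A_t$ and the error term are bounded, so
\[
\E\,e^{|S_t|/a_t}\le C\qquad\text{for all large $t$.}
\]
Hence $S_t/a_t$ is bounded in every $\mathcal L^p$, and $\mathbb P(|S_j|>2a_j\log j)\le Cj^{-2}$ for large integers $j$. By the Borel--Cantelli lemma, almost surely $|S_t|\le2a_t\log t+1$ for all large $t$. Since $a_t/t\le Ct^{-\min(1/2,\,\beta/(1+\beta))}$, both claims follow.

\emph{Part (b).} Now $k(t)=o(\sqrt t)$. Fix $u\in\R$ and put $W_t=e^{uS_t/\sqrt t}$. Taking $\theta=u/\sqrt t$ and $\theta=2u/\sqrt t$ in \eqref{eq-key} gives
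\[
\E\big[W_t\,e^{-u^2A_t/(2t)}\big]\to1,\qquad\limsup_{t\to\infty}\E W_t^2<\infty .
\]
The bounded variables $\sigma^2(\gamma_k)$ converge to $\sigma^2_\infty$ in $\mathcal L^2$. So does their weighted average $A_t/t$, because the weight of any fixed epoch tends to zero. Thus $e^{-u^2A_t/(2t)}\to e^{-u^2\sigma_\infty^2/2}$ in $\mathcal L^2$, and the Cauchy--Schwarz inequality gives $\E W_t\to e^{u^2\sigma_\infty^2/2}$. The moment generating function of $S_t/\sqrt t$ therefore converges to that of $\mathcal N(0,\sigma^2_\infty)$, which proves the CLT.
\end{proof}

\section{Discussion}

Formula \eqref{eq-key} accounts for the exponents in the theorem. Fluctuations within epochs contribute $\sqrt t$ to $S_t$, and each adaptation contributes at most a constant. The first contribution dominates our bound for the second when $\beta>1$. Since the variance of each epoch is compensated using that epoch's own parameter, we never have to compare two different kernels.

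The method has two limitations. It relies on $f$ being bounded, as in \cite{BLR}; a CLT for square-integrable functions of AIR chains is proved in \cite{WARY}. Also, the minorisation constants below are crude, and say nothing about the favourable behaviour of these samplers in high dimensions.

\appendix

\section{Proof of Lemma \ref{lem-minorisation}}\label{sec-appendix}

We use the following consequence of \eqref{eq-projection} and the compactness of $\Gamma$. On any set $\{\rho(z,N)\ge\eta\}$ with $\eta>0$, the point $x$ is bounded and $\pi_\gamma$ is bounded away from zero, uniformly in $\gamma$. If $\pi$ is $C^1$, then $\|g\|$ is uniformly bounded there too.

\subsection{Walking to the South Pole}

Let $B(z,\eta)$ be the set of states whose position is within distance $\eta$ of $z$. Its measure under $m$ does not depend on $z$. Given $\eta$, let $z^\downarrow$ be the point obtained by moving $z$ a distance $\eta$ along a meridian towards $-N$, stopping at $-N$ if it gets there.

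\begin{lemma}[Chaining]\label{lem-chain}
Let $0<\eta\le D\le\pi$ and $K=B(-N,D)$. Suppose that a Markov kernel $Q$ satisfies
\[
Q(y,\cdot)\ge c_0\,m\big(\cdot\mid B(z^\downarrow,\eta/2)\big)
\]
for every $y\in K$, where $z$ is the position of $y$. Then, for every $y\in K$ and every integer $n\ge2\pi/\eta$,
\[
Q^n(y,\cdot)\ge c_0^n\,\nu(\cdot),\qquad\text{where }\nu=m\big(\cdot\mid B(-N,\eta/2)\big).
\]
\end{lemma}

\begin{proof}
A move into $B(z^\downarrow,\eta/2)$ has probability at least $c_0$. It changes the distance to $-N$ from $a$ to at most $\max(a-\eta/2,\eta/2)$, and so stays in $K$. After $n-1$ such moves the distance is at most $\eta/2$. Then $z^\downarrow=-N$, and the last step dominates $c_0\nu$.
\end{proof}

\subsection{The SRW and SSS}

Both samplers begin with a candidate $z'=z\cos\alpha+v\sin\alpha$, where $v\sim p(\cdot\mid z)$ is independent of $\alpha$. For the SSS, $\alpha$ is uniform. For the SRW, $\tan\alpha=\|\zeta\|$, so the density of $\alpha$ on $(0,\pi/2)$ is a constant multiple of
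\[
h^{-d}\,\frac{\sin^{d-1}\alpha}{\cos^{d+1}\alpha}\,\exp\Big(-\frac{\tan^2\alpha}{2h^2}\Big).
\]
In both cases the density is at least $c\sin^{d-1}\alpha$ on $(0,3/2]$. By \eqref{eq-polar}, the law of $z'$ dominates $c\,m$ on $B(z,3/2)$.

Both samplers accept this candidate with probability $\min(1,\pi_\gamma(z')/\pi_\gamma(z))$; for the SSS, this is the probability that the level lies below $\pi_\gamma(z')$. Since $w^{-1}\le C(1+\|x\|^2)$, Assumption \ref{ass-bounded} gives $\pi_\gamma\le C$. The acceptance probability is therefore at least $c$ whenever $\rho(z',N)\ge1/2$.

Take $\eta=1$. The set $B(z^\downarrow,1/2)$ lies inside $B(z,3/2)$, and at distance at least $1/2$ from $N$. So Lemma \ref{lem-chain} applies with $D=\pi$, and gives \eqref{eq-minorisation} with $n=7$. \qed

\subsection{The SBPS}

We first show that the particle leaves a neighbourhood of $N$. The Lyapunov function is the inner product of the velocity with the vector field generating the dilations $x\mapsto e^sx$. Dilating about the origin, rather than about $\mu$, is what makes the quantity $x\cdot\nabla\log\pi(x)$ appear for every $\gamma$.

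\begin{lemma}[Leaving the North Pole]\label{lem-drift}
Under Assumption \ref{ass-gradient}, there are $\eta\in(0,1/4]$ and $c_1,T_*>0$ such that the set $K=\{(z,v):\rho(z,N)\ge5\eta\}$ has the following property. For every $y$ and every $\gamma\in\Gamma$, there is a time $s\le T_*$ with $P^s_\gamma(y,K)\ge c_1$.
\end{lemma}

\begin{proof}
Put $b=(\Sigma^{-1/2}\mu,1)$, so that $\|b\|\le C$ and $b\cdot N=1$. Differentiating \eqref{eq-projection} along the curve $s\mapsto e^sx$ gives $\dot U=U+b$ and $\dot w=-w^2\,U\cdot\dot U=-w(1+b\cdot z)$. Hence $\dot z$ is the tangent vector
\[
\xi(z)=(b\cdot z)(N-z)+(1-N\cdot z)\,b,\qquad\text{and}\qquad\|\xi(z)\|\le C\|z-N\|.
\]
Differentiating the logarithm of \eqref{eq-target} along the same curve gives
\begin{equation}\label{eq-dilation}
g\cdot\xi=x\cdot\nabla\log\pi(x)+d\,(1+b\cdot z).
\end{equation}

Consider the bounded function
\[
G(z,v)=v\cdot\xi(z)=(b\cdot z)(N\cdot v)+(1-N\cdot z)(b\cdot v).
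\]
Along the geodesic flow, $(z,v)$ has derivative $(v,-z)$, so $G$ has derivative $-b\cdot z$. After a refreshment, $G$ has mean zero. A bounce changes $G$ by $-2(v\cdot g)(g\cdot\xi)/\|g\|^2$. For $z\ne N$, we therefore have
\[
\mathcal AG=-b\cdot z-\lambda G+2\,\frac{(-v\cdot g)_+^2}{\|g\|^2}\,(g\cdot\xi)
\ \le\ -b\cdot z+C\|z-N\|+2\,(g\cdot\xi)_+,
\]
where the bounce term is zero if $g=0$.

As $z\to N$, we have $b\cdot z\to1$ and $\|x\|\to\infty$, uniformly in $\gamma$. By \eqref{eq-dilation} and Assumption \ref{ass-gradient}, the right-hand side is then at most $-\kappa$ on $\{\rho(z,N)<5\eta\}$, for some $\kappa>0$ and $\eta\in(0,1/4]$ independent of $\gamma$. It is uniformly bounded on $K$, so $\mathcal AG\le-\kappa+C\one_K$ for all $z\ne N$.

To apply \eqref{eq-dynkin}, we cut $G$ off at the pole. Let $\chi_j(z)=\chi(j\|z-N\|)$, where $\chi:[0,\infty)\to[0,1]$ is smooth, vanishes on $[0,1]$, and equals $1$ on $[2,\infty)$. Since $|G|\le C\|z-N\|$,
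\[
\mathcal A(\chi_jG)=\chi_j\,\mathcal AG+G\,v\cdot\nabla\chi_j\ \le\ -\kappa+C\one_K+C\one\{\|z-N\|\le2/j\},
\]
with $C$ independent of $j$. Apply \eqref{eq-dynkin} to $\chi_jG$ and let $j\to\infty$. The particle spends zero time at $N$, so the last term disappears by bounded convergence, leaving
\[
C\int_0^{T_*}P^s_\gamma(y,K)\,\dif s\ \ge\ \kappa T_*-2\sup|G| .
\]
Choose $T_*$, independently of $\gamma$, so that the right-hand side is at least $\kappa T_*/2$. The claim follows with $c_1=\kappa/(2C)$.
\end{proof}

Away from the pole, two refreshments are enough to spread out the state. The first randomises the position, and the second randomises the velocity.

\begin{lemma}[Two Refreshments]\label{lem-local}
Let $\eta$ and $K$ be as in Lemma \ref{lem-drift}. For all $y=(z,v)\in K$, $0<t\le4\eta$ and $\gamma\in\Gamma$,
\[
P^t_\gamma(y,\dif y')\ge c\,\big(t-\rho(z,z')\big)_+\,m(\dif y'),\qquad y'=(z',v').
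\]
\end{lemma}

\begin{proof}
Up to time $t\le1$, the particle stays at distance at least $\eta$ from $N$, so its bounce rate is at most $C$. Keep only the paths with no bounce and exactly two refreshments, at times $s$ and $s+\alpha$. These times have joint density $\lambda^2e^{-\lambda t}\ge c$. Given the times and the new velocities, the probability of no bounce is at least $e^{-C}$.

The first refreshment takes place at $z_s=z\cos s+v\sin s$. From there, the particle travels a distance $\alpha$ in a uniform direction and receives a uniform velocity, reaching a state $y'=(z',v')$ with $\rho(z_s,z')=\alpha$. It then follows the flow until time $t$. By \eqref{eq-polar} and $\sin^{d-1}\alpha\le1$, every measurable $F\ge0$ satisfies
\[
P^t_\gamma F(y)\ge c\int m(\dif y')\int_0^t\one\{\tau(s)\le t\}\,F(\phi_{t-\tau(s)}y')\,\dif s,
\qquad\tau(s)=s+\rho(z_s,z').
\]
For fixed $y'$, the function $\tau$ is Lipschitz with $0\le\tau'\le2$ almost everywhere, $\tau(0)=\rho(z,z')$ and $\tau(t)\ge t$. Using $\dif s\ge\frac12\tau'(s)\,\dif s$ and substituting $a=t-\tau(s)$, we obtain
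\[
P^t_\gamma F(y)\ge\frac c2\int_0^\infty\dif a\int\one\{\rho(z,z')+a\le t\}\,F(\phi_ay')\,m(\dif y').
\]

The flow preserves $m$, because $m$ is the law of the first two columns of a uniform orthogonal matrix, and $\phi_a$ multiplies that matrix on the right by a rotation. Substitute $y''=(z'',v'')=\phi_ay'$. Since $\rho(z,z')\le\rho(z,z'')+a$, the indicator is at least $\one\{\rho(z,z'')+2a\le t\}$. Its integral over $a$ is $\frac12(t-\rho(z,z''))_+$, which proves the lemma.
\end{proof}

We can now finish the proof of Lemma \ref{lem-minorisation}. For $y\in K$ and $t\in[2\eta,4\eta]$, Lemma \ref{lem-local} shows that $P^t_\gamma(y,\cdot)$ dominates a fixed multiple of $m$ on $B(z,3\eta/2)$, which contains $B(z^\downarrow,\eta/2)$. So Lemma \ref{lem-chain} applies to $Q=P^t_\gamma$ and $D=\pi-5\eta$, with $c_0$ independent of $t$ and $\gamma$. Choose an integer $n\ge2\pi/\eta$ such that $T=2n\eta\ge T_*$. Then
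\[
P^{t}_\gamma(y,\cdot)\ge c_0^n\,\nu(\cdot)\qquad\text{for all }y\in K\text{ and }t\in[T,2T].
\]
For an arbitrary state $y$, take $s\le T$ from Lemma \ref{lem-drift}. Then
\[
P^{2T}_\gamma(y,\cdot)\ge\int_KP^s_\gamma(y,\dif y')\,P_\gamma^{2T-s}(y',\cdot)\ge c_1c_0^n\,\nu(\cdot).
\]
As this holds for every $y$, it also holds for $P_\gamma^t=P_\gamma^{t-2T}P_\gamma^{2T}$ at every time $t\ge2T$. Taking $t$ to be an integer gives \eqref{eq-minorisation} for the SBPS, and taking $t$ to be a multiple of $\Delta$ gives it for the skeleton. \qed

\end{document}
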